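# Tree Sweeps Minimize Message Size up to a Polynomial among Smooth Stationary Superlinear Protocols on Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the multi-sweep method for decentralized optimization over trees extends to planar networks. We consider protocols that repeat one continuously differentiable iteration and converge superlinearly from all nearby states, and we count the real numbers sent per link and iteration. We prove a lower bound for every cut of every network. On every planar network with $N$ nodes, whatever its degrees, this bound is attained up to a factor $O(\log N)$. Moreover, if a planar network with $n$ variables per link admits such a protocol with $\mu n^2$ numbers per link, then Newton's method can be run by sweeps over a virtual tree with $O(\mu^{17}n^2)$ numbers per link, independently of $N$. A polynomial bound also holds for networks that exclude a fixed minor. Our protocols are configured with knowledge of the topology. As an application, we find the optimal message size of a square mesh with a coordinator up to a constant factor.

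## 1 Introduction

In power, traffic and sensor networks, optimization problems often have to be solved by nodes that know only their own objective and talk only to their neighbors. Gradient methods achieve linear convergence with short messages on any topology. Superlinear convergence is harder to obtain, and existing methods pay for it with a restriction on the topology or with additional communication.

The first route is taken by Jiang, Kouzoupis, Yin, Diehl and Houska [1]. They ask whether decentralized methods with Newton-type rates exist, at least on special networks, and they construct one for trees. Their multi-sweep method passes second order models of value functions along the edges. It converges quadratically with $O(n^2)$ numbers per link and sweep, where $n$ is the number of variables shared by two neighbors. Related recursions run on clique trees [2], whose edges need not be physical links. On graphs with cycles, sweeps over tree-shaped clusters give linear rates for strongly convex problems [3]. The second route works on general graphs, but it floods the network with derivative information [4] or increases the number of exchanges from one iteration to the next [5].

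Lower bounds in decentralized optimization mostly concern gradient oracles [6]. Closer to our setting are the bounds of Abelson [7] and of Luo and Tsitsiklis [8] for exact two-party computation with smooth messages, and the bounds on message spaces and Newton-like price mechanisms in economics [9, 10]. We borrow the cut-and-paste argument of this literature. Its results do not bound the communication per iteration that superlinear convergence requires on a given graph.

This paper therefore asks whether there are networks on which some other mechanism does much better than sweeping over a tree. For smooth stationary protocols (Definitions 2.1 and 2.2) on planar networks, the answer is no, up to a polynomial. Let $m^\star(G)$ be the least message size of a superlinear protocol of this kind on a graph $G$.

Section 2 introduces the model. Section 3 proves a cut bound $m^\star(G)\ge\rho(G)$ for all graphs, and Section 4 shows that $m^\star(G)=O(\rho(G)\log N)$ for all planar graphs. The main contribution is Theorem 5.2: on a planar graph, sweeps over a suitable virtual tree have message size $O(n^2\mu^{17})$, where $\mu=m^\star(G)/n^2$. These results apply to each individual network and need no degree bound. Section 6 gives applications, and shows that bounded treewidth is neither necessary nor sufficient for bounded message size, even on planar graphs.

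### Notation and Preliminaries

For a node set $X$, we write $\delta(X)$ for the set of edges with exactly one end in $X$. A node set is *connected* if it induces a connected subgraph. The *quotient* by a partition contracts each class, keeps parallel edges and drops loops. The *congestion* of a family of paths is the largest number of them through one edge. Constants in $O(\cdot)$ are absolute unless indicated.

**Definition 1.1** A *carving* of a multigraph $R$ is a family of node sets obtained by splitting the set of all nodes in two, recursively, until singletons remain. The *carving width* $\operatorname{cw}(R)$ is the least possible value of $\max_S|\delta(S)|$, where $S$ ranges over a carving.

We use two elementary facts.

**(C1)** If $R$ has maximum degree $\Delta$ and treewidth $\operatorname{tw}(R)$, then $\operatorname{cw}(R)\le\Delta(\operatorname{tw}(R)+1)$. To see this, attach each node as a leaf to a bag that contains it, and make the decomposition tree binary. Every edge across one of the resulting splits has an end in the bag at that split.

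**(C2)** If no node carries more than $2/3$ of a given total weight, then every carving has a member with between $1/3$ and $2/3$ of the weight. It is found by repeatedly passing to the heavier child.

We also need the following published results.

**Theorem 1.1** ([13, 14]) *A planar graph without a $g\times g$ grid minor has treewidth $O(g)$. For graphs without a $K_h$ minor, the same holds with a constant depending on $h$.*

**Theorem 1.2** (units theorem; [15], in the form stated in [16]) *Let $\mathcal A$ and $\mathcal B$ be reduced commutative $\mathbb C$-algebras with connected spectra. Every unit of $\mathcal A\otimes_{\mathbb C}\mathcal B$ has the form $a\otimes b$.*

The next two lemmas are proved in the appendices. For a plane multigraph $R$ without loops or isolated nodes, let $R^\square$ be obtained by replacing each node of degree $d$ with a $d\times d$ grid, whose first row receives the $d$ edges in their cyclic order. The graph $R^\square$ is planar and has maximum degree at most four.

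**Lemma 1.1** *We have $\operatorname{cw}(R)\le24(\operatorname{tw}(R^\square)+1)$.*

**Lemma 1.2** *Suppose that the nodes of a connected multigraph can be ordered so that at most $\kappa$ edges leave each prefix. Then it has a spanning tree whose fundamental cuts have at most $3\kappa^2+1$ edges.*

## 2 Optimization over general graphs

This section introduces the problem, the class of protocols, and sweeps over virtual trees.

### 2.1 Graph-structured optimization problems

Let $G=(\mathcal N,\mathcal E)$ be a connected graph with $N\ge2$ nodes. Each edge $e$ carries a variable $p_e\in\mathbb R^n$, and we consider

$$\min_p\;F(p)=\sum_{i\in\mathcal N}F_i(p_{\delta(i)}),\tag{1}$$

where only node $i$ knows $F_i$. This is the problem of [1] on a general graph, with equal coupling dimensions and with the private variables eliminated. The functions $F_i$ are of class $C^3$ and may be non-convex. A local minimizer $p^\star$ is *regular* if $\nabla^2F(p^\star)\succ0$.

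Our lower bounds use only quadratic problems, $F_i=\frac12p^\top H_ip+g_i^\top p$. Here the data $\theta_i=(H_i,g_i)$ are supported on the coordinates of $\delta(i)$, and $H=\sum_iH_i\succ0$.

### 2.2 Stationary protocols

**Definition 2.1** In a *protocol*, node $i$ has a state $s_i$ of arbitrary finite dimension, and each $p_e$ is part of the state of one end of $e$. An iteration is a fixed finite sequence of messages between neighbors, followed by an update of the states. Each message and each new state is a function of the node's objective, its state, and the messages it has received in this iteration. On quadratic problems, these rules are $C^1$ functions on open domains. The *message size* is the largest number of reals that cross one edge in one iteration.

On quadratic problems, a protocol thus defines an iteration $s^{t+1}=T(\theta,s^t)$.

**Definition 2.2** A protocol is *superlinear* if there are a quadratic problem $\bar\theta$, a fixed point $\bar s$ and an open neighborhood $\mathcal U$ of $(\bar\theta,\bar s)$ with the following properties.

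1. Near $\bar\theta$ there is a $C^1$ family of fixed points $s^\star(\theta)$ with $s^\star(\bar\theta)=\bar s$.
2. There are numbers $\epsilon_t$ with $\epsilon_t^{1/t}\to0$ such that, for all $(\theta,s^0)\in\mathcal U$ and $t\ge1$,
$$\|p^t-p^\star(\theta)\|\le\epsilon_t\|s^1-s^0\|.\tag{2}$$

We write $m^\star(G)$ for the least message size of a superlinear protocol.

If $I-\partial_sT$ is invertible at the fixed point, then the first condition is automatic and $\|s^1-s^0\|$ is comparable to $\|s^0-s^\star(\theta)\|$. In this case (2) means locally uniform R-superlinear convergence of $p^t$.

**Remark 2.1** The nodes may be synchronized, know $G$, and compute without limit. Auxiliary states need not converge superlinearly. A periodic scheme is covered by counting one period as an iteration. The definitions exclude iterations of growing length, updates that are not differentiable at the solution (such as quasi-Newton formulas), and schemes whose rate depends on an exact initialization.

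### 2.3 Sweeps over virtual trees

**Definition 2.3** A *virtual tree* is a tree on the node set $\mathcal N$, together with a path in $G$ between the ends of each tree edge. Its *congestion* is that of these paths. Its *width* is the largest $|\delta(S)|$, where $S$ is one side of a tree edge.

A virtual tree turns (1) into a tree-structured problem in the sense of [1], with coupling variables $p_{\delta(S)}$. The simplest sweep is enough for our purposes.

**Proposition 2.1** *A virtual tree of width $w$ and congestion $c$ gives a superlinear protocol of message size $O(n^2w^2c)$. It converges locally quadratically to every regular minimizer.*

*Proof* The ends of each edge share $p_e$, and each node forms the second order Taylor polynomial of its objective. Root the tree, and let $S_i$ be the subtree of $i$.

In the backward sweep, node $i$ adds the models of its children to its own polynomial. It minimizes over the remaining variables with both ends in $S_i$, and sends the resulting quadratic function of $p_{\delta(S_i)}$ to its parent. Near $p^\star$ these minimizations are well defined and smooth, because principal submatrices of $\nabla^2F$ are positive definite. The forward sweep returns the minimizing values.

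Each virtual edge carries $O(n^2w^2)$ numbers, and one iteration is exactly a Newton step for $F$. □

## 3 Lower bounds on the message size

This section bounds the traffic across a cut by a rank, and then estimates this rank combinatorially.

### 3.1 The cut bound

Let $\mathcal S_X$ be the space of all sums $\sum_{i\in X}H_i$ of symmetric local matrices, and let $X^c=\mathcal N\setminus X$.

**Definition 3.1** For $\emptyset\ne X\ne\mathcal N$, let $\operatorname{rk}(X)$ be the largest rank, over positive definite $H\in\mathcal S_{\mathcal N}$, of the bilinear form

$$(A,B)\mapsto\operatorname{tr}(H^{-1}AH^{-1}B),\qquad A\in\mathcal S_X,\ B\in\mathcal S_{X^c}.\tag{3}$$

The *cut bound* of $G$ is $\rho(G)=\max_X\operatorname{rk}(X)/|\delta(X)|$.

Up to sign, (3) is the mixed second derivative of $\log\det H$.

**Theorem 3.1** *Every superlinear protocol sends at least $\operatorname{rk}(X)$ numbers per iteration across $\delta(X)$. In particular, $m^\star(G)\ge\rho(G)$.*

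*Proof* Consider any fixed point in $\mathcal U$. Write $p=Cs$ and $J=\partial_sT$, and let $d$ be the dimension of the state. Perturb the linear term of $F$ by a vector $\gamma$, assigning $\gamma_e$ to one end of $e$, and put $E=\partial_\gamma T$. Both sides of (2) vanish at the fixed point, so differentiation gives

$$\|CJ^t\|=O(\epsilon_t),\qquad\Big\|C\sum_{j<t}J^jE+H^{-1}\Big\|=O(\epsilon_t).$$

The matrix $J$ is invertible on the range of $J^d$, and $\epsilon_t$ decays faster than any geometric sequence. Hence $CJ^d=0$ and

$$H^{-1}=-C\sum_{j<d}J^jE.\tag{4}$$

By the chain rule, the entries of $H^{-1}$ are therefore fixed polynomials in the partial derivatives of the local rules.

Suppose that $M$ numbers cross $\delta(X)$. Their values at $s^\star(\theta)$ form a $C^1$ map from the data into $\mathbb R^M$. Choose $\theta^0$ near $\bar\theta$ such that this map has locally constant rank at $\theta^0$ and (3) has rank $\operatorname{rk}(X)$ there. Both conditions hold on open dense sets. Near $\theta^0$, the level set of the map is a $C^1$ manifold of codimension at most $M$. Let $Z$ be a small connected neighborhood of $\theta^0$ in this manifold.

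For $\theta,\theta'\in Z$, give the nodes in $X$ the data and states of $(\theta,s^\star(\theta))$, and give the other nodes those of $(\theta',s^\star(\theta'))$. The messages across the cut agree in the two runs. By induction over the messages, every node receives exactly what it received in its original run. We obtain a fixed point in $\mathcal U$, with Hessian

$$H(\theta,\theta')=\sum_{i\in X}H_i+\sum_{i\notin X}H_i'.$$

At this point, each partial derivative of a local rule is a continuous function of $\theta$ alone or of $\theta'$ alone.

Let $\mathcal A$ be the algebra of continuous complex functions on $Z$, and regard $\mathcal A\otimes\mathcal A$ as an algebra of functions on $Z\times Z$. It contains $\det H(\theta,\theta')$, and by (4) it also contains the reciprocal. The algebra $\mathcal A$ is reduced, and it has no idempotents besides $0$ and $1$ because $Z$ is connected. Theorem 1.2 now gives

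$$\det H(\theta,\theta')=a(\theta)\,b(\theta').$$

Thus the mixed derivative of $\log\det H(\theta,\theta')$ vanishes.

Regard (3) at $\theta^0$ as a form on the data spaces of $X$ and $X^c$. We have shown that it vanishes on $P\times P'$, where $P$ and $P'$ are the projections of the tangent space of $Z$ to these spaces. The tangent space is contained in $P\times P'$, so the codimensions of $P$ and $P'$ add up to at most $M$. Consequently, the form has rank at most $M$. □

### 3.2 Local codes

Give each node any number of additional private variables. A *local code* is a subspace $\mathcal C$ of all edge and private variables that is defined by linear equations, each involving only the variables of one node. Let $\mathcal Q_X$ be the span of the restrictions to $\mathcal C$ of the quadratic forms in the variables of a single node of $X$.

**Lemma 3.1** *For every local code, $\operatorname{rk}(X)\ge\dim(\mathcal Q_X\cap\mathcal Q_{X^c})$.*

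*Proof* Eliminating the private variables replaces each local Hessian by a Schur complement. It changes $\log\det H$ by terms that each depend on one node only. By the chain rule, the form (3) of the enlarged problem therefore has rank at most $\operatorname{rk}(X)$.

Let $P$ be the matrix of the sum of squares of the defining equations, and take $H=I+\tau P$. As $\tau\to\infty$, the inverse $H^{-1}$ tends to the orthogonal projector $\Pi$ onto $\mathcal C$. The form (3) tends to the Frobenius product of $\Pi A\Pi$ and $\Pi B\Pi$, which is positive definite on $\mathcal Q_X\cap\mathcal Q_{X^c}$. Rank cannot increase in a limit. □

Let $\lambda$ be the largest number of edge-disjoint paths between two distinct nodes of $G$.

**Corollary 3.1** *We have $\rho(G)\ge n^2\lambda/2$.*

*Proof* Let each of $\lambda$ such paths carry one free vector, and set all other edges to zero. Both end nodes see all $n\lambda$ coordinates of this code. By Menger's theorem, a cut with $\lambda$ edges separates them. Its rank is at least $(n\lambda)^2/2$. □

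A multigraph $R$ is *drawn* in $G$ if its nodes are mapped to nodes of $G$, not necessarily injectively, and its edges are mapped to edge-disjoint paths between the images of their ends. A local code on $R$ then gives one on $G$. Each edge variable is copied along its path, or becomes private if the path is trivial, and unused edges are set to zero.

**Lemma 3.2** *Let $R$ be drawn in $G$ and have a $6r\times6r$ grid minor, $r\ge1$. Then one can mark $4r^2$ distinct nodes of $R$ such that*

$$\operatorname{rk}(X)\ge\tfrac29n^2r^2$$

*whenever between $1/3$ and $2/3$ of the marked nodes are mapped into $X$.*

*Proof* Consider the graph with variable nodes $(a,b)$, $1\le a,b\le3r$, and check nodes $(a+\frac12,b+\frac12)$, $1\le a,b<3r$, in which each check node is adjacent to its four nearest variable nodes. The map $(a,b)\mapsto(a+b,a-b)$ embeds it in the $6r\times6r$ grid. We can thus realize it in $R$ by disjoint trees, with one connecting edge for each adjacency.

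Require all edges of the tree of $(a,b)$, and its connecting edges, to carry the same vector $y_{ab}$. Orient each check tree arbitrarily. Direct its connecting edges from $(a,b)$ and $(a+1,b+1)$ inwards and the other two outwards, and require flow conservation at its nodes. Set all other edges to zero. These local equations can be solved exactly when

$$y_{ab}+y_{a+1,b+1}=y_{a+1,b}+y_{a,b+1}$$

for all checks, that is, when $y_{ab}=\xi_a+\eta_b$ for some vectors $\xi_a,\eta_b$. Mark one node in the tree of each $(a,b)$ with $a,b\le2r$.

Given $X$, pair the first $2r$ rows at random, and independently pair the first $2r$ columns. A row pair and a column pair form a *cell* with four marks. Two independent uniform marks lie on different sides of the cut with probability at least $4/9$, and they can be completed at random to a uniformly distributed cell. Hence, for some pairings, at least $4r^2/9$ cells have marks on both sides.

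Fix these pairings and add further local equations. For the $j$-th row pair $\{a,a'\}$, require $y_{a,2r+j}=y_{a',2r+j}=0$. For the $l$-th column pair $\{b,b'\}$, require $y_{2r+l,b}=y_{2r+l,b'}=0$. The solutions have $\xi_a=\xi_{a'}=\alpha_j$ and $\eta_b=\eta_{b'}=\beta_l$, with arbitrary $\alpha_j,\beta_l\in\mathbb R^n$.

All four marks of the cell $(j,l)$ now see $\alpha_j+\beta_l$. If this cell has marks on both sides, then $(\alpha_j+\beta_l)^\top S(\alpha_j+\beta_l)$ lies in $\mathcal Q_X\cap\mathcal Q_{X^c}$ for every symmetric $S$. The mixed terms $2\alpha_j^\top S\beta_l$ show that the spaces contributed by different cells are independent. Each has dimension $n(n+1)/2$, and Lemma 3.1 applies. □

### 3.3 The splitting number

Fix a rooted Gomory–Hu tree of $G$ [17], and let $X_y$ consist of $y$ and its descendants. By definition, this is a tree on $\mathcal N$ such that $\delta(X_y)$ is a minimum cut between $y$ and its parent. Hence $|\delta(X_y)|\le\lambda$, and $X_y$ is connected. By Menger's theorem, there are edge-disjoint paths inside $X_y$ from $y$ to the edges of $\delta(X_y)$.

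Let $Q_z$ be obtained from $G[X_z]$ by contracting $X_y$ to $y$ for each child $y$ of $z$. All nodes of $Q_z$ other than $z$ have degree at most $\lambda$. The paths just mentioned draw $Q_z$ in $G$. For a set $W$ of children of $z$, put $X_W=\bigcup_{y\in W}X_y$.

**Definition 3.2** The *splitting number* $\sigma$ is the least number with $\sigma\ge\lambda$ such that

$$\operatorname{cw}(Q_z[W])^2\le\sigma\big(\operatorname{cw}(Q_z[W])+|\delta(X_W)|\big)$$

for every $z$ and every nonempty set $W$ of children of $z$.

In particular,

$$\operatorname{cw}(Q_z[W])\le\sigma+\sqrt{\sigma|\delta(X_W)|}.\tag{5}$$

**Theorem 3.2** *If $G$ is planar, then $\sigma=O(\rho(G)/n^2)$. If $G$ has no $K_h$ minor, then $\sigma=O_h((\rho(G)/n^2)^3)$.*

*Proof* Put $\varrho=\rho(G)/n^2$. Corollary 3.1 gives $1\le\lambda\le2\varrho$. Let $R=Q_z[W]$, $\kappa=\operatorname{cw}(R)$ and $d=|\delta(X_W)|$. We must bound $\kappa^2/(\kappa+d)$. We may assume $\kappa>0$ and discard isolated nodes of $R$. Note that $R$ is a minor of $G$, up to parallel edges.

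In the planar case, let $r\ge0$ be maximal such that $R^\square$ has a $6r\times6r$ grid minor. Lemma 1.1 and Theorem 1.1 give $\kappa=O(r+1)$. If $r<\lambda$, then $\kappa^2/(\kappa+d)\le\kappa=O(\varrho)$.

Otherwise, draw $R^\square$ in $G$ by mapping the grid that replaces $y$ to $y$, and apply Lemma 3.2. Each node of $R$ receives at most $\lambda^2\le r^2$ of the $4r^2$ marks. By (C2), some $W'\subseteq W$ holds between $1/3$ and $2/3$ of them and has $|\delta(X_{W'})|\le\kappa+d$. Therefore

$$\tfrac29r^2\le\varrho\,(\kappa+d),\tag{6}$$

which proves the first claim.

In the second case, let $r$ be maximal such that $R$ itself has a $6r\times6r$ grid minor. By (C1) and Theorem 1.1, $\kappa=O_h(\lambda(r+1))$. This suffices if $r=0$. If $r\ge1$, each node of $R$ receives at most one mark, so (6) holds again and $\kappa^2/(\kappa+d)=O_h(\lambda^2\varrho)$. □

## 4 Dissection method

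This section constructs a superlinear protocol of message size $O(n^2\sigma\log N)$ on every connected graph. On planar graphs, it nearly meets the cut bound.

### 4.1 Partitions around a node

The following lemma groups the children of a node $z$ so that all group boundaries can be routed to $z$. Improving a partition until its cut edges can be routed is an idea used for congestion approximators [18].

**Lemma 4.1** *Let $A$ consist of all children of $z$, or of all but one, and let $Q=Q_z[A\cup\{z\}]$. Then $A$ can be partitioned into connected groups $Y$ with $|\delta_Q(Y)|<1875\,\sigma$ such that the following holds. For every group $Y$ and every $e\in\delta_Q(Y)$, there is a path in $Q$ from the end of $e$ in $Y$ to $z$, and these paths have congestion at most $4$.*

*Proof* Write $b(Y)=|\delta_Q(Y)|$, so that $|\delta(X_Y)|\le b(Y)+2\sigma$. The function

$$\varphi(b)=2b-\min\{b,25\sqrt{\sigma b}\}$$

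vanishes at zero and has slopes in $[1,2]$. Choose a partition of $A$ that minimizes $\sum_Y\varphi(b(Y))$.

Suppose that a group has $b=b(Y)\ge1875\,\sigma$. By (5), its carving width is at most $2\sqrt{\sigma b}$. By (C2), we can cut at most that many edges to split it into two sets, each incident with at least $b/3$ edges of $\delta_Q(Y)$. Their boundaries $b_1,b_2\ge625\,\sigma$ satisfy

$$b_1+b_2\le b+4\sqrt{\sigma b},\qquad\sqrt{b_1}+\sqrt{b_2}>\tfrac43\sqrt b.$$

The objective changes by less than $(8-\frac{25}3)\sqrt{\sigma b}<0$, a contradiction.

Give each node of $A$ a supply equal to the number of its edges that leave its group. For $W\subseteq A$, compare our partition with the one formed by $W$ and the sets $Y\setminus W$. Let $x_Y$ be the supply of $Y\cap W$, and let $x_Y'$ be the number of edges between $Y\cap W$ and $Y\setminus W$. Then $b(Y\setminus W)=b(Y)-x_Y+x_Y'$ and $\sum_Yx_Y'\le b(W)$. Minimality gives

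$$0\le2b(W)+\sum_Y(2x_Y'-x_Y)\le4b(W)-\sum_Yx_Y.$$

Thus every $W\subseteq A$ has supply at most $4b(W)$, and the integral max-flow min-cut theorem provides the paths. Finally, splitting the groups into their components changes no supply. □

### 4.2 Dissections

A *step* on a connected subgraph $D$ consists of a leader $z$, a nonempty set $B$ of edges of $D$, and a path in $D$ from each end of each edge of $B$ to $z$. Its *regions* are the components $R$ of $D-B$, and $B_R$ is the set of edges of $B$ incident with $R$. If the paths have congestion $c$, the *load* of the step is $c\cdot\max_{R\ne\{z\}}|B_R|$.

A *dissection* performs a step on $G$ and continues recursively in every region that has an edge. Its load is the largest total load of the steps whose subgraphs contain a common edge.

A single edge can be removed by a step of load one. Hence we can *cut* any $j$ edges, one at a time, while adding at most $j$ to the load.

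**Lemma 4.2** *There is a dissection of load $O(\sigma\log N)$.*

*Proof* At each inner node of the Gomory–Hu tree, call one child with a largest subtree heavy and the others light. A path from the root passes at most $\log_2N$ light children. We dissect the components of $G[S]$ for sets $S$ of two types, starting with $S=\mathcal N$.

A set of the first type is a segment of a heavy path, together with the light subtrees attached to it. Choose $z$ on the segment so that the portions of $S$ above and below $z$ have size at most $|S|/2$. Separate these portions by cutting at most $2\lambda$ edges. What remains is $z$ with its light subtrees.

Apply Lemma 4.1 to the light children. Perform one step with leader $z$ that removes all edges leaving the groups, if there are any. All these edges lie in the component of $z$. The drawing of $Q_z$ lifts the paths of the lemma to this component. Joining the ends of the removed edges to the corresponding children raises the congestion to at most $5$. The step therefore has load $O(\sigma)$.

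A set of the second type is $S=X_W$, where $W$ is contained in a group. By (5), the group has a carving of width $O(\sigma)$. Take a minimal member that covers more than half of $S$. If it is a singleton, cut it out, and otherwise cut out its two children. Each resulting set has size at most $|S|/2$ or is a single light subtree, which is of the first type.

Each stage adds load $O(\sigma)$, and it halves the set or changes its type. Each return to the first type passes a light child. Thus every edge takes part in $O(\log N)$ stages. □

### 4.3 The protocol

Our protocol uses the factorization of the inverse associated with nested dissection [19, 20]. To keep the messages short, it learns the factors by a linearly convergent iteration.

For each step on a subgraph $D$, let $U_D$ be a matrix with one block row for each edge of $G$ and one block column for each edge of $B$. It equals the identity on the rows of $B$. For each region $R$, the blocks with rows in $R$ and columns in $B_R$ are state variables, stored with the corresponding $p_e$. All other blocks are zero.

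Let $\Lambda$ be the diagonal matrix whose entries on the edge $ij$ are $(2+\|\nabla^2F_i\|_F^2+\|\nabla^2F_j\|_F^2)^{-1}$.

> **Algorithm 1** Dissection method (one iteration)
>
> 1. Evaluate the local contributions to $g=\nabla F(p)$, $H=\nabla^2F(p)$ and $\Lambda$.
> 2. For each step, let $S_D$ consist of the rows $B$ of $HU_D$. The leader solves $S_Dd_D=U_D^\top g$.
> 3. Set $p\leftarrow p-\sum_DU_Dd_D$.
> 4. On the rows of $D-B$, set $U_D\leftarrow U_D-\Lambda HU_D$.

**Proposition 4.1** *For a dissection of load $\ell$, Algorithm 1 is a superlinear protocol of message size $O(n^2\ell)$. Every regular minimizer extends to a fixed point near which $p^t$ converges Q-superlinearly.*

*Proof* Sharing $p$, $g$ and $\Lambda$ takes $O(n)$ numbers per edge. Fix a step and a region $R\ne\{z\}$. For $i\in R$, the matrix $\nabla^2F_i\,U_D$ has nonzero columns only in $B_R$. Line 4 therefore needs $O(n^2|B_R|)$ numbers on each edge of $R$. The contribution of $R$ to $U_D^\top g$ is summed, and the relevant entries of $d_D$ are distributed, along a spanning tree of $R$ with $O(n|B_R|)$ numbers per edge. Each end in $R$ of an edge of $B$ exchanges $O(n^2|B_R|)$ numbers with the leader along its path. Summing over the steps gives the message size.

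At $p^\star$, line 4 has a unique fixed point, at which $HU_D$ vanishes on the rows of $D-B$. There $S_D=U_D^\top HU_D\succ0$. For two different steps, either the subgraphs share no node, or one lies in a region of the other. In both cases $U_{D'}^\top HU_D=0$. Since the matrices $U_D$ have $n|\mathcal E|$ columns in total,

$$\sum_DU_DS_D^{-1}U_D^\top=H^{-1}.\tag{7}$$

By (7) and $g=0$, the rows of the iteration's Jacobian that belong to $p$ vanish at this fixed point. The remaining diagonal blocks are $I-\Lambda_RH_{RR}$. Their eigenvalues lie in $[0,1)$, because $0\prec H\preceq\Lambda^{-1}$. Thus the whole state converges locally with some linear rate $q<1$.

Using (7) once more, we obtain

$$\|p^{t+1}-p^\star\|\le C_1\|s^t-s^\star\|\,\|p^t-p^\star\|\le C_2q^t\|p^t-p^\star\|.$$

For quadratic problems, the constants are locally uniform in $\theta$, and $I-\partial_sT$ is invertible. Definition 2.2 follows. □

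Theorems 3.1 and 3.2, Lemma 4.2 and Proposition 4.1 give the following result.

**Theorem 4.1** *Every connected planar graph satisfies $\rho(G)\le m^\star(G)=O(\rho(G)\log N)$.*

## 5 Construction of virtual trees

This section removes the dependence on $N$. The difficulty is that paths created at different levels of a recursive construction may accumulate on one edge. We adapt a device of Bojańczyk and Pilipczuk [11], who distribute the most frequent routing request over two paths and reduce the remaining structure to bounded pathwidth. Their argument concerns graphs of bounded treewidth. Here it must also accommodate nodes that serve a subnetwork of unbounded treewidth.

### 5.1 Clusters and pieces

**Lemma 5.1** *There are an integer $k=O(\sigma)$ and a laminar family of connected sets, called clusters, which contains $\mathcal N$ and all singletons and has the following properties. Each non-singleton cluster is of one of two kinds.*

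1. *A binary cluster has two children.*
2. *A hub cluster has children $\{z\},Y_1,\dots,Y_j$, where $\{z\}$ is called a hub. In its quotient by the children, each $Y_i$ has a designated path to the hub, and each $Y_i$ lies on at most $k$ of these paths.*

*Every cluster $Y$ other than a hub satisfies $|\delta(Y)|\le k$.*

*Proof* For each inner node $z$ of the Gomory–Hu tree, make $X_z$ a hub cluster. Its other children are the sets $X_Y$, where $Y$ ranges over the groups given by Lemma 4.1 for all children of $z$. Keep one path per group. A group has $O(\sigma)$ incident edges, so it lies on $O(\sigma)$ paths.

By (5), each group has a carving of width $O(\sigma)$. Replace its members by their components. A component of a member $S'\cup S''$ is a union of components of $S'$ and $S''$. Add these one at a time, preserving connectivity. Each partial union has its boundary in $\delta(S')\cup\delta(S'')$. This gives binary clusters that lead down to the sets $X_y$. □

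Fix a cluster $X$ and distinct nodes $u,v\in X$. A subset of $X$ is *unavoidable* if it meets every $u$–$v$ path in $G[X]$, and *avoidable* otherwise. Put $K=3k^3$.

**Lemma 5.2** *The cluster $X$ can be partitioned into connected pieces, and each piece into clusters called parts, such that the following holds.*

1. *Each part is a singleton or is avoidable.*
2. *At most $K$ edges leave each piece. Each piece has a central part, and its other parts are not hubs. In the quotient of the piece by its parts, every other part has a path to the central one. Each part that is not a hub lies on at most $K$ of these paths.*
3. *The quotient $Q$ of $G[X]$ by the pieces has a spanning tree whose fundamental cuts have at most $12K^2+1$ edges.*

*Proof* We split $X$ recursively into two connected sets at a time. Let $\mathcal B$ be the resulting family, whose minimal members are the pieces. A cluster $Y$ is treated as follows.

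- If $Y$ is avoidable or a singleton, it is a piece with one part.
- If $Y$ is an unavoidable binary cluster with two avoidable children, it is a piece with these two parts.
- Any other unavoidable binary cluster is split into its children.
- If $Y$ is an unavoidable hub cluster, let $U$ be the set of its unavoidable children other than the hub $\{z\}$. Its *core* is the component of $z$ after deleting these children. The core is a piece, whose parts are the children in it and whose central part is the hub. Add the remaining children to the core one at a time, preserving connectivity. Put the partial unions into $\mathcal B$, and treat the added children recursively.

The first property is immediate. For the second, only the last case needs an argument. Let $a$ and $b$ be the first and last nodes of $Y$ on some $u$–$v$ path in $G[X]$. Each child in $U$ meets all $a$–$z$ paths or all $b$–$z$ paths in $G[Y]$. Among the children of either kind, the one nearest to $z$ separates the others from $z$, and so lies on all their designated paths. Hence $|U|\le2k$, and at most $2k^2$ designated paths visit $U$.

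It follows that at most $2k^2$ children lie outside the core. The core and the partial unions therefore have boundary at most $k+2k^3\le K$. Within the core, reroute arbitrarily the paths that visited $U$. Each child other than the hub then lies on at most $k+2k^2\le K$ paths. This proves the second property, and shows that $|\delta(S)|\le K$ for all $S\in\mathcal B$.

Every member of $\mathcal B$ that is not a piece contains an unavoidable piece. This follows by induction, since the first child added to a core belongs to $U$.

Now let $\Gamma$ be a block of $Q$. Suppose that three disjoint members $S_1,S_2,S_3$ of $\mathcal B$, none of them a piece, meet $\Gamma$. Choose unavoidable pieces $M_i\subseteq S_i$, numbered in their order on a $u$–$v$ path in $Q$. Then $M_2$ separates $M_1$ from $M_3$. But $S_1\cup(\Gamma-M_2)\cup S_3$ is connected and avoids $M_2$, a contradiction.

The members that meet $\Gamma$ and are not pieces therefore form at most two chains ending in $X$. List the pieces of $\Gamma$ by ascending one chain until just before the chains merge, and then ascending the other chain. Each prefix of this list is the intersection of $\Gamma$ with a union of at most two members of $\mathcal B$. Hence at most $2K$ edges of $\Gamma$ leave it. Applying Lemma 1.2 to every block proves the third property. □

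### 5.2 Routing

**Theorem 5.1** *Every connected graph has a virtual tree of width $O(\sigma^6)$ and congestion $O(\sigma^5)$.*

*Proof* Put $L=4Kk^2+2K$ and $w=12K^2+k+1$. Let $\partial X$ be the set of ends in $X$ of the edges of $\delta(X)$. We prove the following claim by induction on $|X|$.

*Let $X$ be a cluster with a chosen root $o\in X$, and let $\mathcal R$ be a multiset of at most $L$ pairs from $\partial X\cup\{o\}$. Then there is a tree on $X$ such that the side $S\not\ni o$ of each tree edge has $|\delta(S)|\le w$. Moreover, the tree edges and the pairs in $\mathcal R$ can be routed in $G[X]$ with congestion at most $L+2K$.*

The claim is trivial for singletons. Otherwise, discard pairs of equal nodes and let $\{u,v\}$ be a most frequent pair. If no pair is left, take any two nodes. Apply Lemma 5.2. All parts are smaller than $X$. Choose a root in each part, using $o$ in the part that contains it.

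We introduce two kinds of new tree edges. First, join the root of each non-central part to the root of the central part of its piece. Second, for each edge of the spanning tree of $Q$, join the roots of the central parts of the two pieces.

Route these edges along simple paths in the quotient $Q'$ of $G[X]$ by the parts. Use the paths of Lemma 5.2 for the first kind, and paths within the two pieces for the second kind. Each edge of $Q'$ and each non-singleton part lies on at most $2K$ of these routes.

Next, route $\mathcal R$ in $Q'$. By Menger's theorem, applied block by block, there are two $u$–$v$ paths in $Q'$ whose common nodes lie on every $u$–$v$ path. These common nodes are singletons, by the first property in Lemma 5.2. Divide the copies of $\{u,v\}$ as evenly as possible between the two paths. Route the other pairs along arbitrary simple paths. Each edge of $Q'$ now carries at most $L+2K$ routes.

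Each non-singleton part lies on at most $L$ routes. This is clear if $|\mathcal R|\le4Kk^2$. Otherwise, since there are at most $\binom{k+1}2\le k^2$ distinct pairs, $\{u,v\}$ has more than $4K$ copies. The part misses one of the two paths, and hence at least $2K$ old routes. This compensates for the new routes.

A route through a part $Y$ has to connect two nodes of $Y$, each of which is in $\partial Y$ or is the root of $Y$. Apply the induction hypothesis to each non-singleton part with these pairs. This completes all routes with the required congestion.

The trees of the parts and the new edges form a tree on $X$. For an edge inside a part, the side away from the root is unchanged. A new edge splits $X$ along the boundary of a non-central part or along a fundamental cut of $Q$. Since $|\delta(X)|\le k$, both sides have boundary at most $w$. This proves the claim, and the theorem is the case $X=\mathcal N$, $\mathcal R=\emptyset$. □

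**Theorem 5.2** *Suppose that a connected planar graph admits a superlinear protocol of message size $\mu n^2$. Then it has a virtual tree of width $O(\mu^6)$ and congestion $O(\mu^5)$. Sweeps over this tree have message size $O(\mu^{17}n^2)$ and converge locally quadratically to every regular minimizer of (1). For graphs without a $K_h$ minor, the same holds with $\mu^3$ in place of $\mu$ and with constants depending on $h$.*

*Proof* Theorems 3.1 and 3.2 give $\sigma=O(\mu)$ and $\sigma=O_h(\mu^3)$, respectively. Apply Theorem 5.1 and Proposition 2.1. □

**Corollary 5.1** *Fix $n$ and any family of connected graphs that exclude a fixed minor. The family admits superlinear protocols of bounded message size if and only if its graphs have virtual trees of bounded width and congestion.*

## 6 Application to meshed networks

This section evaluates the bounds on concrete topologies.

### 6.1 A square mesh with a coordinator

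Divide an $\ell\times\ell$ grid, $\ell\ge6$, into $u$ equal square blocks. Join a coordinator to one node of each block.

**Proposition 6.1** *This network has $m^\star=\Theta\big(n^2\ell^2/(\ell+u)\big)$. The grid without a coordinator has $m^\star=\Theta(n^2\ell)$.*

*Proof* Apply Lemma 3.2 to the grid, with $r=\lfloor\ell/6\rfloor$. Some prefix of the row-by-row ordering contains half of the marks, and at most $\ell+1+u$ edges leave it. Theorem 3.1 gives the lower bound, also for $u=0$.

If $u\le\ell$, cut the links of the coordinator and then bisect the grid recursively. This dissection has load $O(\ell)$, and Proposition 4.1 applies. If $u>\ell$, use the virtual star centered at the coordinator, routing each node through its own block. It has width at most $5$ and congestion at most $\ell^2/u$, and Proposition 2.1 applies. □

Thus a coordinator reduces the order of the message size only when its number of links is much larger than $\ell$.

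### 6.2 Comparison with treewidth

**Example 6.1** The planar graph $K_{2,d}$, $d\ge2$, has treewidth two. Corollary 3.1 gives $m^\star\ge n^2d/2$.

**Example 6.2** Take a complete binary tree, join the nodes of each level by a path from left to right, and connect one new node to all leaves. This graph is planar. It contains a $j\times j$ grid minor once the depth is at least $2j$, so its treewidth is unbounded.

Nevertheless, $m^\star=O(n^2)$. Use the virtual star centered at the new node, and route each leaf directly. Route each inner node to its left child, along right children to a leaf, and then to the center. The width is at most $5$ and the congestion is at most $2$.

## 7 Conclusions

This paper has shown that, among smooth stationary protocols on planar networks, superlinear convergence with short messages is possible only when sweeps over a virtual tree also achieve it. The loss in message size is polynomial and independent of the number of nodes (Theorem 5.2). The cut bound determines the optimal message size of every planar network up to a logarithmic factor (Theorem 4.1).

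The exponent $17$ has not been optimized, and we do not know whether the logarithm is needed. Unlike the protocol in [1], our constructions are configured using the topology. For general graphs, the analogue of Theorem 5.2 remains open. On bounded-degree expanders, for instance, the cut bound is only $O(n^2)$.

## Appendix A: Proof of Lemma 1.1

By (C1), $R^\square$ has a carving of width $\kappa\le4(\operatorname{tw}(R^\square)+1)$. Call the first-row nodes of each inserted grid its terminals.

A set that contains $t$ of the $d$ terminals of a grid cuts at least $\min\{t,d-t\}$ edges of that grid. Indeed, either all $d$ rows are cut, or some row lies on one side and the columns of all terminals on the other side are cut.

For a member $S$ of the carving, let $\bar S$ consist of the nodes of $R$ with more than half of their terminals in $S$. By the preceding observation, moving each grid to its majority side, with ties going to the outside, does not enlarge the cut. Hence $|\delta(\bar S)|\le\kappa$. If $S$ is a singleton, then $|\bar S|\le1$.

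If $S$ has children $S'$ and $S''$, then $\bar S'$ and $\bar S''$ are disjoint subsets of $\bar S$. Consider any further node of $\bar S$, of degree $d$, with $t'$ and $t''$ terminals in the two children. Then $t',t''\le d/2<t'+t''$, and its grid contains at least $t'$ edges of $\delta(S')$ and $t''$ edges of $\delta(S'')$. These further nodes thus have total degree at most $4\kappa$. Adding them one at a time to $\bar S'\cup\bar S''$ gives a carving of $R$ of width at most $6\kappa$. □

## Appendix B: Proof of Lemma 1.2

The argument is a direct version of the use of Simon's factorization forests [12] in [11]. Assume that there are at least two nodes. Subdivide the edges so that the graph consists of layers, one for each original node, with edges only between consecutive layers. There are at most $\kappa$ edges between two layers and at most $\kappa$ nodes in a layer. It suffices to find a spanning tree of this graph in which each edge lies on at most $3\kappa^2$ fundamental cycles. We then keep the original edges whose subdivisions lie entirely in the tree.

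For an interval $I$ of layers, call a component of the induced subgraph *crossing* if it meets the first and the last layer of $I$. Let $\nu(I)\le\kappa$ be the number of crossing components, and put $\nu(\emptyset)=\infty$. Each crossing component of $I$ contains a crossing component of every nonempty subinterval $I'$. Hence $\nu(I')\ge\nu(I)$.

We show by downward induction on $j$ that, if $\nu(I)\ge j$, then $I$ has a spanning forest in which each edge lies on at most $3\kappa(\kappa+1-j)$ fundamental cycles. The case $j=\kappa+1$ is trivial.

Let $\nu(I)=j$. Repeatedly remove the shortest prefix with $\nu=j$. This yields intervals $I_1,\dots,I_r$ and a possibly empty remainder $I_{r+1}$ with $\nu>j$. The induction hypothesis applies to $I_{r+1}$, and to each other $I_l$ without its last layer. Extend these forests to spanning forests of the $I_l$. This adds at most $\kappa$ fundamental cycles in each interval. Then extend their union to a spanning forest of $I$.

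Each new fundamental cycle belongs to an edge between some $I_l$ and $I_{l+1}$. We claim that it stays in $I_l\cup I_{l+1}$. Otherwise it would cross one of these two intervals twice, and this interval would not be $I_{r+1}$. A fundamental cycle meets each subtree in a path, so it would connect two different crossing components of that interval. This is impossible: the interval has exactly $j$ crossing components, and each of the $j$ crossing components of $I$ contains one of them.

Each edge therefore gains at most $2\kappa$ further cycles, which completes the induction. The case $j=1$ proves the lemma. □
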